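# The Minimax Price of Stale Data in Budgeted Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Federated Learning (FL) on fresh datasets, client data go stale and the server can pay for only a few new datasets per round. The usual approach bounds the loss by the Age of Information (AoI) and then minimizes age. We determine the smallest loss that any policy can achieve. For smooth, strongly convex objectives and a hard budget in every round, the minimax excess loss equals the value of an explicit program up to absolute constants. This holds for arbitrary client weights, prices, noise levels and drift profiles, and the constants do not depend on the dimension or the condition number. The answer shows that minimizing age can be far from optimal. Suppose that $M$ of $N$ identical clients can be refreshed per round, that mean-square drift is linear in age, and that sampling noise is small. The optimal loss is then $\Theta(1+\log^2(N/M)/M)$, while every deterministic selection rule, including Whittle's index rule, suffers $\Omega(N/M)$. The optimum is attained by revisiting recently refreshed clients at random dyadic lags.**

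***Index Terms*—Federated Learning, Age of Information, Distribution Drift, Minimax Rate, Multilevel Sampling.**

## I. Introduction

Federated Learning (FL) trains one model on data held by many clients. When the clients' distributions change over time, old datasets describe the present poorly, and new ones cost money to collect. Wu et al. [1] posed the resulting question: given a budget per round, whose data should the server refresh in order to minimize the loss of the global model?

Their answer uses the Age of Information (AoI) [2]. They assume that the second moment of a client's gradient is at most $G_i^2+\Delta\sigma_i^2$ when its dataset has age $\Delta$. They then bound the loss by a weighted sum of ages and reduce that sum with a Whittle index rule, WICS. This optimizes an upper bound for one training procedure. It leaves open how small the loss can be, and whether low age is the way to get there.

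This paper answers both questions in a model where staleness is caused by distribution drift. The starting point is that the global model depends only on the weighted sum of the clients' losses. Refreshing a random client twice in quick succession does almost nothing for age, but it gives an unbiased sample of how the whole population has just moved. Such samples, taken at all time scales, can correct the stale data of the other clients.

There are two main difficulties. First, the corrections have negative coefficients, so the corrected objective need not be convex. They must remain unbiased at the points that an optimizer visits, even though they compete for a hard budget. Second, a matching lower bound must cover all adaptive schedules and must lose no factor in the number of time scales. Our contributions are as follows.

- We characterize the minimax excess loss up to absolute constants, for every choice of weights, prices, budget, noise levels and drift profiles (Theorem 1).
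- We give an optimal policy, Dyadic Revisit Client Selection (DRCS). It never exceeds the budget, and its guarantee holds in every sufficiently late round (Theorem 2).
- We show that deterministic or evenly spaced selection is far from optimal, whatever training method is used (Theorem 3). With one refresh per round, low noise and mean-square drift linear in age, the optimum is $\Theta(\log^2N)$. Deterministic rules pay $\Omega(N)$, and round robin in random order pays $\Omega(\sqrt N)$.

Sec. II sets up the model and Sec. III states the characterization. Sec. IV develops DRCS, and Sec. V compares it with age-based selection. Sec. VI discusses earlier work and Sec. VII concludes. The theorems are proved in the Appendix.

## II. System Overview and Problem Formulation

### A. Federated Learning with Data Collection

There are $N$ clients. Client $i$ has a weight $w_i>0$, with $\sum_iw_i=1$, and a price $p_i\in(0,B]$, where $B$ is the budget per round.

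In round $t=1,2,\dots$, client $i$ could collect a dataset $\mathcal D_t^i$. We call the array of the laws of these datasets the *environment*. It may be random, with any dependence across clients and rounds. Given the environment, the datasets are independent. Both are independent of the server's random choices.

The loss $f(\omega;\mathcal D)$ is continuously differentiable in $\omega\in\mathbb R^d$. The local and global population losses are
$$F_{t,i}(\omega)=\mathbb E[f(\omega;\mathcal D_t^i)\mid\text{environment}],\qquad F_t=\sum_iw_iF_{t,i}.$$

In round $t$ the server selects a set $\mathcal N_t$ of clients, and only their datasets are collected. Clients may keep earlier datasets. The server then trains a model $\omega_t$, which is used in round $t+1$. As in [1], the budget pays for data, and computation and communication are not charged.

### B. Problem Formulation

A policy $\pi$ chooses $\mathcal N_t$ and $\omega_t$ from the data collected so far, and it may randomize. It knows $f$, the weights, the prices and the parameters of Sec. III. Its excess loss in round $t$ is
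$$\mathcal E_t=\mathbb E\big[F_t(\omega_{t-1})-\min F_t\big].$$
An *instance* consists of a dimension, a loss and an environment satisfying Assumptions 1–4 below. Our problem is
$$\mathbf{P1}:\quad R^*=\inf_\pi\ \sup_{\text{instances}}\ \limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathcal E_t\qquad\text{s.t.}\quad\sum_{i\in\mathcal N_t}p_i\le B\ \text{ for all }t.$$

The target in [1] is an average of empirical losses, so it depends on which datasets were bought. We use the current population loss, which gives all policies the same target.

**Table I. Major notation**

| Symbol | Meaning |
|---|---|
| $y_{t,i}$ | the empirical gradient field $\nabla f(\cdot;\mathcal D^i_t)$ |
| $\omega_t^*$ | the minimizer of $F_t$ |
| $G_i,\ \varphi_i$ | noise level and drift profile of client $i$ |
| $\Phi$ | the one-round drift $\sum_iw_i\varphi_i(1)$ |
| $T_i,\ k_i$ | refresh period and averaging window of client $i$ |
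| $c,\ C$ | positive absolute constants, which may change between uses |
| $\asymp$ | equality up to absolute constant factors |

## III. Convergence Analysis

For a vector field $g$, write $\|g\|_\infty=\sup_\omega\|g(\omega)\|$. Fix $\beta\ge2\mu>0$.

**Assumption 1.** Every $F_t$ is $\beta$-smooth.

**Assumption 2.** Every $F_t$ is $\mu$-strongly convex, and $\mathbb E\|\omega_1^*\|^2<\infty$.

**Assumption 3.** Given the environment, $y_{t,i}(\omega)$ has mean $\nabla F_{t,i}(\omega)$ for every $\omega$. Moreover, $\mathbb E\|y_{t,i}-\nabla F_{t,i}\|_\infty^2\le G_i^2$, where $G_i>0$.

**Assumption 4.** For all $s,t$, we have $\mathbb E\|\nabla F_{t,i}-\nabla F_{s,i}\|_\infty^2\le\varphi_i(|t-s|)^2$. The profile $\varphi_i$ is nondecreasing and subadditive on the nonnegative integers, with $\varphi_i(0)=0<\varphi_i(1)$.

A gradient computed from a dataset of age $\Delta$ thus has mean-square error at most $2G_i^2+2\varphi_i(\Delta)^2$. The profile $\varphi_i(\Delta)=\sigma_i\sqrt\Delta$ is the counterpart of the assumption in [1], and it includes arbitrarily correlated random walks. Linear profiles describe drift of bounded speed.

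Staleness enters the optimal loss through the sum
$$J_i(T)=\sum_{j\ge0:\ 2^j\le T}2^{-j/2}\varphi_i(2^j).$$
Consider the program
$$\mathbf{P2}:\quad V=\inf\ \Big(\sum_iw_i\varphi_i(k_i)\Big)^2+\sum_i\frac{w_i^2G_i^2T_i}{k_i}+\sum_iw_i^2T_iJ_i(T_i)^2,\tag{1}$$
where the infimum is over integers $k_i\ge1$ and reals $T_i\ge1$ with $\sum_ip_i/T_i\le B$.

**Theorem 1 (Minimax Excess Loss).** *There are absolute constants $c,C>0$ such that, for all values of the parameters,*
$$c\,\frac V\mu\ \le\ R^*\ \le\ C\,\frac V\mu .$$
*Moreover, there is a single instance on which every policy has $\liminf_{H\to\infty}\frac1H\sum_{t\le H}\mathcal E_t\ge cV/\mu$.*

The first two terms of (1) are the bias and the variance of averaging over a window. The third is the price of observing client $i$ only once in $T_i$ rounds on average. It remains even when datasets are noiseless.

## IV. Problem Deduction and Algorithm Design

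### A. Using the Characterization to Convert the Problem

Monotonicity and subadditivity give, for integers $x,g\ge1$ and real $T\ge1$,
$$\varphi_i(x)\le\Big(1+\frac xg\Big)\varphi_i(g),\qquad \varphi_i(x)\min\Big\{1,\frac gx\Big\}\le2\varphi_i(g),\qquad J_i(2T)\le(1+\sqrt2)J_i(T).\tag{2}$$
Rounding every $k_i$ and $T_i$ up to a power of two therefore costs only a constant factor in (1).

The program also decouples across clients. For a guess $v$ of its value, let each client minimize
$$\frac{w_i\varphi_i(k)}{\sqrt v}+\frac{w_i^2T\big(G_i^2/k+J_i(T)^2\big)}{v}+\frac{p_i}{BT}$$
over powers of two. If $v\ge CV$, some choice makes these quantities sum to at most 3. Conversely, if they sum to at most 4, then $(k_i,4T_i)_i$ is feasible and has value at most $Cv$. A doubling search on $v$, starting from $\Phi^2\le V$, thus solves P2 within a constant factor.

For the rest of this section, fix feasible powers of two $k_i,T_i$ whose value is at most $CV$.

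### B. The Refresh Schedule

Call a client *cheap* if $p_i\le B/2$ and *expensive* otherwise. Split the rounds by their residue modulo 4 into *anchor rounds* and *probe rounds* for each of these two classes. The *load* of a round is the total price booked in it.

A client will only be booked in a round of its own class whose current load is at most $B/2$. For the expensive class such a round is empty. Hence no load ever exceeds $B$.

**Anchors.** Number the anchor rounds of a class consecutively, and process its clients in nondecreasing order of $T_i$. Book client $i$ in the least loaded residue class modulo $2T_i$. Earlier periods divide $2T_i$, so the load is constant on each residue class. Its average is at most $\sum_lp_l/(2T_l)\le B/2$, so the booking is allowed. Client $i$ thus has an anchor every $8T_i$ rounds.

**Probes.** Put $L_i=\log_2\max\{k_i,T_i\}$. For the levels $j=\log_2k_i,\dots,L_i$, define
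$$\delta_{ij}=2^{-j/2}\big(G_i+\varphi_i(2^j)\big),\qquad r_{ij}=\frac1{48T_i}\cdot\frac{\delta_{ij}}{\sum_l\delta_{il}}.$$
The probe schedule repeats every $4P$ rounds, where $P\ge\max_i2^{L_i+1}$ is an integer. Each class therefore has $P$ probe *slots*, arranged in a cycle.

A slot of client $i$'s class is *open for $i$* if its load is at most $B/2$ and $i$ is not yet booked in it. Client $i$ is *active* if at least $2^{L_i}$ slots are open for it.

We place $K=\lceil P\sum_{i,j}r_{ij}\rceil$ probes one after another. Each probe independently draws a triple $(i,j,s)$ of a client, a level and a slot of that client's class. Each triple has probability $r_{ij}/K$, and with the remaining probability nothing is drawn. If $i$ is active and $s$ is open for $i$, the probe books $i$ in $s$. In that case, if $j<L_i$, it also books $i$ in the $2^j$-th open slot before $s$ in the cycle. In all other cases it books nothing.

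Lags are counted among the slots that earlier probes have left open. This makes the levels cancel exactly in expectation, however the budget has been used before.

### C. The DRCS Algorithm

Fix a round $t\ge4P$. Let $o_i\le t$ be the latest anchor of client $i$, and put $g^0=\sum_iw_iy_{o_i,i}$.

Probe $m$ defines a gradient field $g^m$ as follows. Suppose that it drew $(i,j,s)$ and made a booking. Let $t\ge s_1>s_2>\cdots$ be the rounds whose slots were open for $i$ just before probe $m$ was placed. If $s$ is the slot of $s_u$ for some $u\le2^j$, set
$$g^m=g^0+\frac{w_iK}{r_{ij}}\times\begin{cases}2^{-j-1}\big(y_{s_u,i}-y_{s_{u+2^j},i}\big),&j<L_i,\\[2pt] 2^{-j}\big(y_{s_u,i}-y_{o_i,i}\big),&j=L_i.\end{cases}\tag{3}$$
In every other case set $g^m=g^0$. All datasets in (3) have been collected, and clients need only send gradients.

**Algorithm 1: Dyadic Revisit Client Selection**

Draw the schedule of Sec. IV-B, and put $m_0=16\beta/\mu$. In each round $t$:

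1. Refresh the booked clients. If $t<4P$, set $\omega_t=\tilde\omega_t=0$ and go to the next round.
2. Set $\tilde\omega_t=\tilde\omega_{t-1}-g^0(\tilde\omega_{t-1})/\beta$ and $\omega^0=\tilde\omega_t$.
3. For $m=1,\dots,K$, set $\omega^m=\omega^{m-1}-\frac{4}{\mu(m+m_0)}\,g^m(\omega^{m-1})$.
4. Output as $\omega_t$ the average of the points $\omega^{m-1}$, $1\le m\le K$, with weights proportional to $m+m_0-1$.

**Theorem 2 (Optimality of DRCS).** *If $P$ is large enough in terms of the known parameters, then DRCS satisfies the budget in every round, and on every instance*
$$\limsup_{t\to\infty}\mathcal E_t\le CV/\mu .$$

The condition number $\beta/\mu$ affects the amount of computation but does not appear in the bound. Theorems 1 and 2 also show that the time-averaged and the worst-round criteria have the same minimax order.

## V. Performance Evaluation

### A. Evaluation Methodology

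The comparison is analytical. We take identical clients, with $w_i=1/N$, $p_i=1$, $G_i=G$ and $\varphi_i=\varphi$, and an integer budget $B=M\le N$. Then
$$V\asymp\min_{k\ge1}\Big\{\varphi(k)^2+\frac{G^2}{Mk}\Big\}+\frac{J(N/M)^2}{M},\tag{4}$$
where the minimum is read as an infimum if it is not attained.

For the upper bound in (4), take $T_i=N/M$ and equal windows. For the lower bound, note that feasibility forces $T_i\ge\max\{1,N/(2M)\}$ for at least $N/2$ clients. With (2), this gives the last term. If $k$ is a median window among these clients, the first two terms of (1) are at least $\varphi(k)^2/16$ and $G^2/(8Mk)$.

### B. Evaluation Results

For $\varphi(\Delta)=\sigma\sqrt\Delta$, Theorem 1 and (4) give
$$R^*\asymp\frac1\mu\Big(\sigma^2+\frac{\sigma G}{\sqrt M}+\frac{\sigma^2\log^2(2N/M)}{M}\Big).$$
When $G\le\sigma$, a budget of order $\log^2N$ is therefore necessary and sufficient to come within a constant factor of refreshing everyone.

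The next theorem shows that both randomization and short revisits are needed.

**Theorem 3 (Limits of Age-Based Selection).** *Let the clients be identical and $N\ge4M$. The following hold for every training method.*

*(a) If $\mathcal N_t$ is a deterministic function of $t$ and the data collected earlier, then on some instance $\mathcal E_t\ge\varphi(\lceil N/(4M)\rceil)^2/(32\mu)$ for all large $t$.*

*(b) Let $\varphi(\Delta)=\sigma\sqrt\Delta$, and let $g$ be an integer with $M\le g\le N/M$. If two refreshes of the same client are always at least $g$ rounds apart, then on some instance $\mathcal E_t\ge\sigma^2\lfloor\sqrt{g/M}\rfloor/(32\mu)$ for all large $t$, even if the selection is randomized.*

Part (a) covers WICS and every other age-index rule with fixed tie-breaking. Part (b) covers round robin in random order.

**Table II. Excess loss in units of $\sigma^2/\mu$, for $\varphi(\Delta)=\sigma\Delta^\alpha$, $G\le\sigma$ and fixed $\alpha$**

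| Drift exponent | Optimum, attained by DRCS | Any deterministic selection |
|---|---|---|
| $0<\alpha<1/2$ | $\Theta(1)$ | $\Omega((N/M)^{2\alpha})$ |
| $\alpha=1/2$ | $\Theta(1+\log^2(N/M)/M)$ | $\Omega(N/M)$ |
| $1/2<\alpha\le1$ | $\Theta(1+(N/M)^{2\alpha-1}/M)$ | $\Omega((N/M)^{2\alpha})$ |

## VI. Related Work

**FL with Changing Data:** The budgeted refresh problem comes from [1]. Zhao and Liang [3] study budgeted admission and retention for stationary streams. For a single drifting source, Cutler et al. [4] analyze stochastic gradient tracking, and Immorlica et al. [5] study when to buy samples.

The closest minimax result that we know of is by Dorn et al. [6]. They treat convex losses on a bounded domain, linear profiles $\varphi_i(\Delta)=\gamma_i\Delta$, and data that arrive at every client for free. The window trade-off in the first two terms of (1) appears in their upper bound. Their time-averaged bounds differ by the sixth root of the number of window scales, and they leave this gap open.

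With linear profiles and $B=\sum_ip_i$, Cauchy–Schwarz gives
$$\sqrt V\asymp\Phi+\Big(\sum_iw_i^{3/2}G_i\sqrt{\gamma_i}\Big)^{2/3},$$
and the second term is their quantity. In this case the instances of Steps 1 and 3 in Appendix A suffice, and their minimizers lie in a ball of radius $O(\sqrt V/\mu)$. Choosing $\mu\asymp\sqrt V/R$ yields a time-averaged lower bound $\Omega(R\sqrt V)$ for convex losses on a ball of radius $R$. So in our slotted model there is no such gap when the dimension is large. They formulate their question on a segment, and we do not settle that version.

**Age of Information:** Kadota et al. [7] analyze index and Max-Weight rules for weighted age. Ramakanth et al. [8] show that age-based scheduling is nearly optimal for monitoring *every* coordinate of a correlated Wiener process. FL needs only a weighted sum, and Theorem 3 shows that the conclusion then fails.

**Multilevel Estimation:** Re-observing sampled units to estimate change is the idea behind rotation surveys [9], [10]. Telescoping over scales is the multilevel Monte Carlo method [11], [12], whose upper bounds already have three regimes with a squared logarithm at the boundary. Drawing a random level follows [13]. Related difference estimators track slowly varying sequences [14], [15], and stored gradients serve as control variates in [16]. The sum $J_i$ is a discrete form of an integral in the continuity estimates of Garsia and Rodemich [17].

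We use these ideas. Our contributions are the characterization (1), the placement of probes that supports optimization under a hard budget, and the matching lower bounds.

## VII. Conclusion

We have determined the minimax loss of budgeted FL on drifting data up to absolute constants. The optimal policy spends part of its budget on clients whose data are already fresh, and it can reduce the dependence on the number of clients from linear to polylogarithmic. The analysis assumes known drift profiles and an environment that does not see the schedule. Adapting to unknown profiles and limiting communication are natural next problems.

## Appendix

### A. Proof of Theorem 1

The upper bound follows from Theorem 2, so we prove the lower bound.

Let $V_1$ be the infimum of the third term of (1) alone, and let $V_2$ be the infimum of the sum of the first two terms, under the same constraints. If $T'$ and $T''$ are feasible, so is $2\min\{T',T''\}$, taken coordinatewise. By (2), this gives $V\le12V_1+2V_2$. It therefore suffices to construct one instance that forces $cV_1/\mu$ and one that forces $cV_2/\mu$.

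In a *scalar instance*, $d=1$, the dataset $\mathcal D_t^i$ is a number $x_i(t)$ fixed by the environment, and $f(\omega;x)=\mu\omega^2/2-x\omega$. There is no sampling noise. With $\bar x(t)=\sum_iw_ix_i(t)$,
$$\mathcal E_t=\frac{\mathbb E(\mu\omega_{t-1}-\bar x(t))^2}{2\mu}.\tag{5}$$
We write $\Lambda(x)=\max\{0,1-|x|\}$.

#### Step 1: One round of drift

Take $x_i(t)=\xi_t\varphi_i(1)/2$ with independent uniform signs $\xi_t$. Assumption 4 holds, and $\xi_t$ is independent of $\omega_{t-1}$. Hence
$$\mathcal E_t\ge\Phi^2/(8\mu).\tag{6}$$

#### Step 2: The term $V_1$

We need a standard Gaussian fact and a kernel.

**Lemma 1.** *Let $Z$ be a finite-dimensional standard Gaussian vector. Suppose that finitely many linear functionals of $Z$ are observed, each chosen from the earlier answers and independent coins. Given the coins and the answers, a linear functional $\ell(Z)$ has variance at least $\ell(v)^2/\|v\|^2$ for every $v\ne0$ on which all the observed functionals vanish.*

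*Proof.* By induction on the observations, the conditional law of $Z$ is Gaussian, and its covariance is the orthogonal projection onto the common kernel of the observed functionals. Now apply Cauchy–Schwarz. ∎

**Lemma 2.** *For every profile $\varphi$ and integer $L\ge0$, there is a finitely supported $h:\mathbb Z\to[0,\infty)$ with*
$$h(0)\ge cJ(2^L),\qquad\|h\|_1\le2^Lh(0),\qquad\|h(\cdot+g)-h\|_2^2\le\tfrac12\varphi(g)^2\quad\text{for all }g\ge1.$$

*Proof.* Put $a_j=2^{-j/2}\varphi(2^j)$ for $0\le j\le L$, and let
$$\mathcal L=\{j:\ a_j\ge2^{-|j-l|/4}a_l\text{ for all }0\le l\le L\}.$$
Given $l$, choose $j$ to maximize $2^{-|j-l|/4}a_j$. The triangle inequality shows that $j\in\mathcal L$, and clearly $a_l\le2^{-|j-l|/4}a_j$. Summing over $l$ gives $J(2^L)\le C\sum_{j\in\mathcal L}a_j$.

Let $\Lambda_j(u)=\Lambda(u/2^j)$ and $h=\sum_{j\in\mathcal L}a_j\Lambda_j$. Since $\Lambda_j(0)=1$ and $\|\Lambda_j\|_1=2^j$, the first two properties hold. Also $\|\Lambda_j\|_2^2\le2^j$ and $\|\Lambda_j(\cdot+1)-\Lambda_j\|_2^2=2^{1-j}$, so
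$$\|h(\cdot+g)-h\|_2\le2\sum_{j\in\mathcal L}\varphi(2^j)\min\{1,g2^{-j}\}.$$
For $j<l$ in $\mathcal L$, the definition of $\mathcal L$ gives
$$\varphi(2^j)\le2^{-(l-j)/4}\varphi(2^l),\qquad2^{-l}\varphi(2^l)\le2^{-(l-j)/4}\,2^{-j}\varphi(2^j).$$
Thus the terms with $2^j\le g$ sum to at most $C$ times the last of them, and the other terms sum to at most $C$ times the first of them. Each term is at most $2\varphi(g)$ by (2). Multiplying $h$ by a small absolute constant completes the proof. ∎

*Choice of periods.* Put $\lambda=V_1/(600B)$. In this step, let $T_i$ be the least power of two with $w_iT_iJ_i(T_i)\ge\sqrt{\lambda p_i}$, and let $\mathcal I=\{i:T_i\ge2\}$.

For $i\in\mathcal I$, minimality and (2) give $w_i^2T_iJ_i(T_i)^2\le25\lambda p_i/T_i$. For $i\notin\mathcal I$, we have $w_i^2\varphi_i(1)^2\ge\lambda p_i$.

Suppose first that $\sum_{i\in\mathcal I}p_i/T_i<B$. If $\sum_{i\notin\mathcal I}p_i\ge B$, then $\Phi^2\ge\lambda B$. Otherwise $(2T_i)_i$ is feasible, so $V_1\le12(25\lambda B+\Phi^2)$ and $\Phi^2\ge V_1/24$. In both cases (6) suffices. We may therefore assume that
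$$\sum_{i\in\mathcal I}p_i/T_i\ge B.\tag{7}$$

*The instance.* For $i\in\mathcal I$, take $h_i$ from Lemma 2 with $2^L=T_i/2$. By (2) and the choice of $T_i$, we can scale it down so that
$$w_ih_i(0)=c_1\sqrt{\lambda p_i}/T_i$$
for an absolute constant $c_1>0$. Put $\theta_i=\sqrt{p_i/B}\le1$. With independent standard Gaussians $Z_{0,u}$ and $Z_{i,u}$, define
$$x_i(t)=\sum_{u\in\mathbb Z}h_i(t-u)\,(Z_{i,u}+\theta_iZ_{0,u})\qquad(i\in\mathcal I).$$
Set $x_i=0$ for the other clients. Lemma 2 gives Assumption 4.

*The conditional variance.* Fix $H$, and condition on the coins and on everything observed up to round $H$. Only a finite set $U\supseteq\{1,\dots,H\}$ of indices $u$ matters. Let $h_{i,t}=(h_i(t-u))_{u\in U}$, and let $e_t$ be the $t$-th unit vector of $\mathbb R^U$.

Suppose that client $i$ was refreshed $n_i$ times, so that $\sum_ip_in_i\le BH$. Let $\Pi_i$ be the orthogonal projection onto the span of the vectors $h_{i,s}$ over its refresh rounds $s$. Then $\operatorname{rank}\Pi_i\le n_i$.

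For $t\le H$, define a direction $v_t$ whose $Z_0$ component is $e_t$ and whose $Z_i$ component is $-\theta_i\Pi_ie_t$. It changes $Z_i+\theta_iZ_0$ by $\theta_i(I-\Pi_i)e_t$, so it changes no observation. The diagonal entries of a projection sum to its rank, and hence
$$\sum_{t\le H}\|v_t\|^2\le H+\sum_{i\in\mathcal I}\theta_i^2n_i\le2H.\tag{8}$$

The direction $v_t$ changes $\bar x(t)$ by
$$q_t=\sum_{i\in\mathcal I}w_i\theta_i\big(h_i(0)-\langle h_{i,t},\Pi_ie_t\rangle\big).$$
Let $A_i$ be the $U\times U$ matrix whose row $t$ is $h_{i,t}$ for $1\le t\le H$ and whose other rows are zero. Its operator norm is at most $\|h_i\|_1\le T_ih_i(0)/2$. Therefore
$$\sum_{t\le H}\langle h_{i,t},\Pi_ie_t\rangle=\operatorname{tr}(A_i\Pi_i)\le\tfrac12T_ih_i(0)n_i .$$
Together with (7), this gives
$$\sum_{t\le H}q_t\ge c_1\sqrt{\frac\lambda B}\sum_{i\in\mathcal I}\Big(\frac{Hp_i}{T_i}-\frac{p_in_i}2\Big)\ge\frac{c_1}2H\sqrt{\lambda B}.\tag{9}$$

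By Lemma 1, Cauchy–Schwarz, (8) and (9), the conditional variances of $\bar x(1),\dots,\bar x(H)$ sum to at least
$$\sum_{t\le H}\frac{q_t^2}{\|v_t\|^2}\ge\frac{(\sum_tq_t)^2}{\sum_t\|v_t\|^2}\ge\frac{c_1^2}{8}\lambda BH.$$
This holds for every realized schedule. By (5), $\frac1H\sum_{t\le H}\mathcal E_t\ge cV_1/\mu$.

#### Step 3: The term $V_2$

Put $D=\sqrt{V_2/10}$. If $\Phi>D$, then (6) suffices, so assume $\Phi\le D$. Let
$$\mathcal R=\Big\{r\in[0,1]^N:\sum_ip_ir_i\le B\Big\}.$$

**Lemma 3.** *There are integers $k_i\ge1$ and numbers $0\le b_i\le\varphi_i(k_i)$ such that*
$$\sum_iw_ib_i=\frac D2,\qquad\sum_i\frac{r_ik_ib_i^2}{G_i^2}\le1\quad\text{for all }r\in\mathcal R.$$

*Proof.* Fix $r^0\in\mathcal R$ with positive entries. Given $r\in\mathcal R$, put $r'=(r+r^0)/2$. Let $l_i$ be the least positive integer such that
$$\varphi_i(l_i)\ge u_i:=\frac{w_iG_i^2}{r_i'l_iD}.$$
All $l_i$ are bounded by some $\bar l$ that does not depend on $r$. By minimality and subadditivity, $\varphi_i(l_i)\le\varphi_i(1)+2u_i$.

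Let $W=\sum_iw_iu_i$. The feasible point $(l_i,1/r_i')_i$ shows that $10D^2\le(\Phi+2W)^2+DW$, and so $W\ge D$. The vector $u'=(D/W)u$ therefore satisfies
$$\sum_iw_iu'_i=D,\qquad u_i'\le\varphi_i(l_i),\qquad\sum_i\frac{r_i'l_iu_i'^2}{G_i^2}=\frac DW\le1.$$

For $0\le x\le\varphi_i(\bar l)$, define
$$\kappa_i(x)=\min\{l\ge1:\varphi_i(l)\ge x\},\qquad\Psi_i(x)=G_i^{-2}\int_0^xz\,\kappa_i(z)\,dz.$$
Each $\Psi_i$ is continuous and convex. Since $r\le2r'$, we have $\sum_ir_i\Psi_i(u_i')\le1$.

The minimax theorem allows the minimum and the maximum of a continuous convex–concave function on a product of compact convex sets to be exchanged [18]. Apply it to $\sum_ir_i\Psi_i(x_i)$, with $r\in\mathcal R$ and with $x$ restricted by $0\le x_i\le\varphi_i(\bar l)$ and $\sum_iw_ix_i=D$. We obtain one such $x$ with $\sum_ir_i\Psi_i(x_i)\le1$ for all $r\in\mathcal R$.

Take $b_i=x_i/2$ and $k_i=\kappa_i(b_i)$. The claim follows from $\Psi_i(2b_i)\ge k_ib_i^2/G_i^2$. ∎

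Every unit coordinate vector lies in $\mathcal R$, so $b_i\le G_i$.

A perturbation of height $b_i$ and duration $k_i$ at every client is thus hard to detect. However, perturbations of very different durations peak together only rarely. We place them in different regions of parameter space, and we steer the minimizer to the region where they are currently peaking.

*The instance.* Let $\tau$ be a median of the $k_i$ under the weights $w_ib_i$. Then $\{i:k_i\le\tau\}$ and $\mathcal K=\{i:k_i\ge\tau\}$ each have weight at least $D/4$. In particular, $\Phi_\tau:=\sum_iw_i\varphi_i(\tau)\ge D/4$.

Put $\nu=3\mu/2$ and $\rho=D/(24\nu)$. Choose $d\ge2\max_ik_i/\tau$, and index the coordinates by $a\in\{0,\dots,d-1\}$. Fix a smooth function $\chi$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$, and define
$$\psi_a(\omega)=\langle\omega-\rho e_a,e_0\rangle\,\chi\big(\|\omega-\rho e_a\|/\rho\big).$$
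These functions have disjoint supports, and $\nabla\psi_a=e_0$ within distance $\rho/4$ of $\rho e_a$. For an absolute constant $C_0\ge1$, we have $\|\nabla\psi_a\|\le C_0$ and $\|\nabla^2\psi_a\|\le C_0/\rho$.

Let the path $\zeta(t)$ rest at $\rho e_{m\bmod d}$ during $I_m=[2m\tau,(2m+1)\tau]$, for each $m\in\mathbb Z$, and move linearly between these intervals. Take independent uniform signs $\xi_m$ and a small absolute constant $\varepsilon\le1/(48C_0)$. Define
$$v_i(t)=\frac{\nu\varphi_i(\tau)}{\Phi_\tau}\,\zeta(t),\qquad x_{i,a}(t)=\mathbb 1_{\{i\in\mathcal K\}}\,\varepsilon b_i\sum_{m\equiv a\ (\mathrm{mod}\ d)}\xi_m\Lambda\Big(\frac{t-2m\tau}{2k_i}\Big).$$
By the choice of $d$, at most one term of this sum is nonzero.

The dataset $\mathcal D_t^i$ is a pair $(v_i(t),z)$. The coordinates $z_a\in\{\pm\Gamma_i\}$, where $\Gamma_i=G_i/(2C_0)$, are independent with means $x_{i,a}(t)$. This is possible because $|x_{i,a}(t)|\le\varepsilon G_i\le\Gamma_i/2$. The loss is
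$$f(\omega;v,z)=\frac\nu2\|\omega\|^2-\langle v,\omega\rangle-\sum_az_a\psi_a(\omega).$$

*The assumptions hold.* Up to an additive constant,
$$F_t(\omega)=\frac\nu2\|\omega-\zeta(t)\|^2-\sum_a\bar x_a(t)\psi_a(\omega),\qquad\bar x_a=\sum_iw_ix_{i,a}.$$
Since $|\bar x_a|\le\varepsilon D/2$, the Hessian is within $12C_0\varepsilon\nu\le\nu/3$ of $\nu I$. Its eigenvalues therefore lie in $[\mu,2\mu]$, and the minimizers are bounded. The gradient noise is at most $2C_0\Gamma_i=G_i$ everywhere.

Over $g$ rounds, $\zeta$ moves by at most $\sqrt2\rho\min\{1,g/\tau\}$. By (2), $v_i$ then moves by at most $\varphi_i(g)/2$. Each $x_{i,a}$ moves by at most $2\varepsilon b_i\min\{1,g/k_i\}\le4\varepsilon\varphi_i(g)$. The supports of the $\psi_a$ are disjoint, so these changes move the gradient by at most $4C_0\varepsilon\varphi_i(g)\le\varphi_i(g)/2$. This verifies Assumption 4.

*The minimizer encodes a sign.* Let $t\in I_m$ and $a=m\bmod d$. Then $\bar x_a(t)=\xi_mX_t$ for a deterministic $X_t\in[\varepsilon D/8,\varepsilon D/2]$. Since $X_t/\nu\le\rho/4$,
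$$\omega_t^*=\rho e_a+\xi_m(X_t/\nu)\,e_0.\tag{10}$$

*Most signs remain uncertain.* We use Assouad's method [19]. Let $Q_m^\pm$ be the law of the coins and the observations up to round $H$, given $\xi_m=\pm1$. Two laws on $\{\pm\Gamma\}$ with means $x$ and $-x$, where $|x|\le\Gamma/2$, have Kullback–Leibler divergence at most $6x^2/\Gamma^2$.

Use convexity of the divergence to condition on the other signs, and then apply the chain rule. Since $\Pr(\cdot\mid\xi_m=1)\le2\Pr(\cdot)$, we get
$$\mathrm{KL}(Q_m^+\|Q_m^-)\le C\varepsilon^2\sum_{i\in\mathcal K}\sum_{t\le H}\Pr(i\in\mathcal N_t)\,\frac{b_i^2}{G_i^2}\,\Lambda\Big(\frac{t-2m\tau}{2k_i}\Big)^2.$$
For fixed $t$ and $i\in\mathcal K$, at most $3k_i/\tau$ values of $m$ contribute. The vector of rates $r_i=\frac1H\sum_{t\le H}\Pr(i\in\mathcal N_t)$ lies in $\mathcal R$. Lemma 3 thus gives
$$\sum_m\mathrm{KL}(Q_m^+\|Q_m^-)\le C\varepsilon^2H/\tau .$$

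There are $H/(2\tau)-O(1)$ intervals $I_m$ inside $[1,H]$. If $\varepsilon$ is a small enough absolute constant and $H$ is large, at least half of them have divergence at most $1/2$. For those, the total variation distance is at most $1/2$ by Pinsker's inequality.

For $t$ in such an interval, (10) implies that $\|\omega_{t-1}-\omega_t^*\|\ge X_t/\nu$ with probability at least $1/4$. Strong convexity then gives $\mathcal E_t\ge cD^2/\mu$. These intervals cover a constant fraction of the rounds, so $\liminf_H\frac1H\sum_{t\le H}\mathcal E_t\ge cV_2/\mu$. ∎

### B. Proof of Theorem 2

The budget was checked in Sec. IV-B. Here $k_i$ and $T_i$ are the powers of two fixed in Sec. IV-A. Fix $t\ge4P$.

#### Step 1: Open slots are dense

Fix a probe $m$ and a client $i$. Let $\mathcal A_i$ be the event that $i$ is active just before probe $m$. Let $t\ge s_1>s_2>\cdots$ be the rounds that are open for $i$ at that moment. We claim that
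$$\Pr(\mathcal A_i^c)\le e^{-P/24},\qquad\mathbb E\big[\mathbb 1_{\mathcal A_i}\varphi_i(t+1-s_g)^2\big]\le C\varphi_i(g)^2\quad(1\le g\le2^{L_i}).\tag{11}$$

Consider $\ell\le P$ consecutive slots of client $i$'s class. Give a booking of client $i'$ the score $2p_{i'}/B+\mathbb 1_{\{i'=i\}}$. Let $Y$ be the total score that the earlier probes place in these slots. At most $Y$ of the slots are closed for $i$.

One probe adds at most 6 to $Y$. The map from an open slot to its $2^j$-th open predecessor is injective. Hence, given the past, a probe makes at most $2\ell r_{i'j}/K$ bookings of type $(i',j)$ in these slots in expectation. Its expected contribution to $Y$ is therefore at most
$$\frac{2\ell}{48K}\Big(\frac2B\sum_{i'}\frac{p_{i'}}{T_{i'}}+\frac1{T_i}\Big)\le\frac{\ell}{8K}.$$
Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{Y/6}\le e^{\ell/24}$. Markov's inequality gives $\Pr(Y\ge\ell/2)\le e^{-\ell/24}$.

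Taking $\ell=P$ proves the first part of (11). For $2g\le\ell\le P$, applying the bound to the last $\ell$ slots up to round $t$ gives
$$\Pr(\mathcal A_i,\ t+1-s_g>4\ell)\le e^{-\ell/24}.$$
For $\ell\ge P$ this event is empty. Hence $\mathbb E[\mathbb 1_{\mathcal A_i}(t+1-s_g)^2]\le Cg^2$, and (2) gives the second part of (11).

#### Step 2: Bias

Let $\mathcal F_{m-1}$ be generated by the environment, the draws of probes $1,\dots,m-1$, and all datasets booked by the anchors or by those probes. The point $\omega^0$ uses only anchors, so $\omega^{m-1}$ is $\mathcal F_{m-1}$-measurable. Write
$$g^m(\omega^{m-1})=\nabla F_{t+1}(\omega^{m-1})+b^m+z^m,$$
where $b^m$ is $\mathcal F_{m-1}$-measurable and $\mathbb E[z^m\mid\mathcal F_{m-1}]=0$.

For an active client, put $\bar y_{i,j}=2^{-j}\sum_{u\le2^j}y_{s_u,i}$. Average (3) over the draw of probe $m$, holding all potential datasets fixed. A level $j<L_i$ contributes
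$$w_i2^{-j-1}\sum_{u\le2^j}\big(y_{s_u,i}-y_{s_{u+2^j},i}\big)=w_i(\bar y_{i,j}-\bar y_{i,j+1}).$$
Level $L_i$ contributes $w_i(\bar y_{i,L_i}-y_{o_i,i})$. With the anchor term, these telescope to $w_ik_i^{-1}\sum_{u\le k_i}y_{s_u,i}$.

No anchor or earlier probe has booked the datasets $\mathcal D^i_{s_u}$. Given $\mathcal F_{m-1}$, they therefore still have the laws prescribed by the environment. Thus
$$\mathbb E[g^m(\omega^{m-1})\mid\mathcal F_{m-1}]=\sum_{i\text{ active}}\frac{w_i}{k_i}\sum_{u\le k_i}\nabla F_{s_u,i}(\omega^{m-1})+\sum_{i\text{ inactive}}w_i\,y_{o_i,i}(\omega^{m-1}),$$
where the rounds $s_u$ depend on $i$.

Put $E_0=\sum_iw_i(G_i+\varphi_i(8T_i))$. The schedule is independent of the environment and the data. Minkowski's inequality, Assumptions 3 and 4, and (11) therefore give
$$\big(\mathbb E\|b^m\|^2\big)^{1/2}\le C\sum_iw_i\varphi_i(k_i)+e^{-P/48}E_0\le C\sqrt V\tag{12}$$
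once $P$ is large.

#### Step 3: Variance

The vector $g^0(\omega^{m-1})$ is $\mathcal F_{m-1}$-measurable, so $\mathbb E\|z^m\|^2\le\mathbb E\|g^m-g^0\|_\infty^2$.

Take any difference of gradient fields at level $j$ in (3), multiplied by $\mathbb 1_{\mathcal A_i}$. Its mean squared supremum norm is at most $C(G_i+\varphi_i(2^j))^2$. This follows from Assumptions 3 and 4, (2) and (11). At level $L_i$ we also use $t+1-o_i\le8T_i\le8\cdot2^{L_i}$.

There are $2^j$ choices of $u$, each drawn with probability $r_{ij}/K$. Hence
$$\mathbb E\|z^m\|^2\le CK\sum_{i,j}\frac{w_i^2\delta_{ij}^2}{r_{ij}}\le CK\sum_iw_i^2T_i\Big(\sum_j\delta_{ij}\Big)^2.$$
If $k_i\le T_i$, then $\sum_j\delta_{ij}\le CG_i/\sqrt{k_i}+J_i(T_i)$. If $k_i>T_i$, there is only one level, and $T_i\delta_{ij}^2\le2G_i^2T_i/k_i+2\varphi_i(k_i)^2$. Comparing with (1), we obtain
$$\mathbb E\|z^m\|^2\le CKV.\tag{13}$$

#### Step 4: Optimization

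We first bound the starting error. An exact gradient step of size $1/\beta$ contracts the distance to the minimizer by the factor $1-\mu/\beta$. In $L^2$, the error $\|g^0-\nabla F_{t+1}\|_\infty$ is at most $E_0$, and $\|\omega^*_{t+1}-\omega_t^*\|$ is at most $\Phi/\mu$. So $\epsilon_t=(\mathbb E\|\tilde\omega_t-\omega_{t+1}^*\|^2)^{1/2}$ is finite and satisfies
$$\epsilon_t\le(1-\mu/\beta)\,\epsilon_{t-1}+\Phi/\mu+E_0/\beta.$$
Therefore $\limsup_t\epsilon_t\le R_0:=\beta\Phi/\mu^2+E_0/\mu$, which does not depend on $P$.

The rest is the weighted-averaging analysis of stochastic gradient descent [20], with a bias term. Put
$$a_m=\mathbb E\|\omega^m-\omega_{t+1}^*\|^2,\qquad S_m=\mathbb E[F_{t+1}(\omega^{m-1})-\min F_{t+1}].$$
Let $n=m+m_0$ and $\eta=4/(\mu n)\le1/(4\beta)$. Expand the square defining $a_m$. Use strong convexity, the bound $\|\nabla F\|^2\le2\beta(F-\min F)$, and the inequality $2|\langle b,x\rangle|\le\frac\mu2\|x\|^2+\frac2\mu\|b\|^2$. This gives
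$$a_m\le\Big(1-\frac{\eta\mu}2\Big)a_{m-1}-\eta S_m+\frac{3\eta}\mu\mathbb E\|b^m\|^2+\eta^2\,\mathbb E\|z^m\|^2.$$
Multiply by $(n-1)/\eta$ and insert (12) and (13):
$$(n-1)S_m\le\frac\mu4\big[(n-1)(n-2)a_{m-1}-n(n-1)a_m\big]+\frac{CV}\mu(n-1+K).$$
The bracket telescopes over $m=1,\dots,K$, and the weights $n-1$ sum to at least $K^2/2$. By convexity,
$$\mathcal E_{t+1}\le\frac{\mu m_0^2\epsilon_t^2}{2K^2}+\frac{CV}\mu.$$
Choose $P$ so large that $K\ge16\beta R_0/\sqrt V$. The first term then has limit superior at most $V/(2\mu)$. ∎

### C. Proof of Theorem 3

Both parts use scalar instances.

*(a)* Run the selection rule on data that are identically zero. Let $\mathcal S_i$ consist of 0 and the rounds in which client $i$ is selected. With one uniform sign $\xi$, define
$$x_i(t)=\xi\,\varphi(\operatorname{dist}(t,\mathcal S_i)).$$
Assumption 4 holds because $\varphi$ is nondecreasing and subadditive. By induction on $t$, the rule sees only zeros on this instance and makes the same selections. Hence $\omega_{t-1}$ is independent of $\xi$.

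Let $g=\lceil N/(4M)\rceil$ and $t\ge g$. At most $M(2g-1)\le3N/4$ clients have $\operatorname{dist}(t,\mathcal S_i)<g$. Thus $|\bar x(t)|\ge\varphi(g)/4$, and (5) proves the claim.

*(b)* Let $x_i=\frac\sigma{\sqrt2}(W_0+W_i)$, where $W_0,\dots,W_N$ are independent random walks that start at 0 and have standard Gaussian increments. Assumption 4 holds with equality.

Put $k=\lfloor\sqrt{g/M}\rfloor$, fix $t\ge2g$, and condition on the coins and the observations before round $t$. At most $Mk\le\sqrt N\le N/2$ clients were refreshed in rounds $t-k+1,\dots,t-1$. Each of them was refreshed there only once, because $k\le g$.

Define a direction $v$ in the space of increments as follows. Add 1 to each increment of $W_0$ in rounds $t-k+1,\dots,t$. For a client $i$ refreshed in a round $s$ with $t-k<s<t$, subtract $(s-t+k)/g$ from each of the $g$ increments of $W_i$ ending at $s$. Its previous refresh was no later than round $s-g$, so $v$ changes no observation.

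We have $\|v\|^2\le k+Mk\cdot k^2/g\le2k$. The direction $v$ increases $x_i(t)$ by $\sigma k/\sqrt2$ for at least half of the clients, and it decreases no $x_i(t)$. By Lemma 1, the conditional variance of $\bar x(t)$ is at least $\sigma^2k/16$. Now apply (5). ∎

## References

[1] C. Wu, M. Xiao, J. Wu, Y. Xu, J. Zhou, and H. Sun, "Towards federated learning on fresh datasets," in *IEEE MASS*, 2023.

[2] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *IEEE SECON*, 2011.

[3] Z. Zhao and B. Liang, "Adaptive data admission and retention for streaming federated learning," arXiv:2607.23987, 2026.

[4] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, vol. 24, 2023.

[5] N. Immorlica, I. Kash, and B. Lucier, "Buying data over time: Approximately optimal strategies for dynamic data-driven decisions," arXiv:2101.07304, 2021.

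[6] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[7] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803, 2018.

[8] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," in *IEEE INFOCOM*, 2024; arXiv:2312.16813.

[9] H. D. Patterson, "Sampling on successive occasions with partial replacement of units," *J. R. Stat. Soc. B*, vol. 12, 1950.

[10] D. Degras, "Rotation sampling for functional data," arXiv:1204.4494, 2012.

[11] S. Heinrich and E. Sindambiwe, "Monte Carlo complexity of parametric integration," *J. Complexity*, vol. 15, 1999.

[12] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

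[13] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[14] D. P. Woodruff, F. Zhang, and Q. Zhang, "Optimal query complexities for dynamic trace estimation," in *NeurIPS*, 2022.

[15] P. Gokhale, M. Khodak, and S. Silwal, "Dynamic estimation of slowly varying sequences," arXiv:2606.23655, 2026.

[16] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *UAI*, 2022.

[17] A. M. Garsia and E. Rodemich, "Monotonicity of certain functionals under rearrangement," *Ann. Inst. Fourier*, vol. 24, 1974.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.
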